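# The Statistical Cost of Hidden Units in Boltzmann Machines and Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully observed Ising model with $W$ parameters can be learned from $m$ samples to total variation error of order $\sqrt{W/m}$, however large its weights are. We determine the corresponding minimax rates when some units are hidden, and find that they are strictly worse. For restricted Boltzmann machines with $n$ visible and $h$ hidden units, $W$ must be replaced by $\min\{nh\log h,\,2^n\}$ once $h$ is at least logarithmic in $nm$. For deep Boltzmann machines it must be replaced by $W\log W$, and no Boltzmann machine on any graph is harder than this. For sigmoid belief networks and deep belief networks of width $n$ with at least ten layers, it must be replaced by $W\min\{\log m,\,n\}$. These rates are tight up to absolute constants and assume no bound on the weights. The upper bound for belief networks rests on a total variation cover of logarithmic size $O(W\log(W/\epsilon))$ for arbitrary compositions of log-linear models with binary features.

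## 1 Introduction

Let $G$ be a graph, and let $P$ be an Ising model on $G$ with unknown real weights. Suppose that each sample from $P$ reveals only the states of a fixed subset of the vertices. How many samples are needed to learn the distribution of the observed states in total variation distance? This is the basic statistical question about Boltzmann machines. It can also be asked about their directed relatives, sigmoid belief networks and deep belief networks.

When every vertex is observed, the answer is known exactly. Devroye, Mehrabian and Reddad (2020) showed that the minimax error from $m$ samples is of order $\min\{1,\sqrt{W/m}\}$, where $W$ is the number of vertices plus the number of edges. Their upper bound uses the fact that the log-likelihood is linear in the weights, up to normalization.

Hidden units destroy this linearity, and their effect on the rate is not obvious. Marginalization brings distributions closer together, which helps the learner. It also removes information from each sample, which hurts. Since the number of parameters is unchanged, one might expect the rate to be no worse than before.

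We show that the rate is worse, and we find by how much. In each row of Table 1 the minimax error is of order $\min\{1,\sqrt{d_{\rm eff}/m}\}$.

| Model | $d_{\rm eff}$ | Reference |
|---|---|---|
| Ising model, no hidden units | $W$ | Devroye et al. (2020) |
| Restricted Boltzmann machine, $n$ visible and $h$ hidden units | $\min\{nh\log h,\ 2^n\}$ | Theorem 12 |
| Deep Boltzmann machine | $W\log W$ | Corollary 13 |
| Hardest Boltzmann machine with $W$ parameters, even with maximum degree three | $W\log W$ | Theorem 11, Corollary 13 |
| Sigmoid or deep belief network of width $n$ | $W\min\{\log m,\ n\}$ | Theorem 14 |

*Table 1: Effective dimensions with unrestricted weights. The ranges of validity are given in the statements.*

One consequence is that a restricted Boltzmann machine with about $2^n/n^2$ hidden units is as hard to learn as an arbitrary distribution on $\{0,1\}^n$, although it has only $O(2^n/n)$ parameters. Another is that directed and undirected models on the same layered graph have different rates.

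**Contributions and Organization.**

- Section 3 defines the models and the minimax risk.
- Section 4 constructs total variation covers for a single log-linear module (Theorem 6) and for compositions of modules (Theorem 7). Their sizes do not depend on the magnitude of the weights.
- Section 5 describes the family of distributions behind all of our lower bounds (Lemma 10).
- Section 6 contains our main result, the minimax rate of restricted Boltzmann machines (Theorem 12). It also treats deep machines and general graphs.
- Section 7 gives the minimax rate of belief networks (Theorem 14).

Complete proofs are in the appendices.

## 2 Related work

The closest earlier result is the minimax rate for fully observed models of Devroye et al. (2020). Daskalakis, Kandiros and Yao (2025) study efficient estimation of such models in total variation under conditions on the interaction matrix. Brustle, Cai and Daskalakis (2020) construct total variation covers, of polynomial logarithmic size, for Markov random fields with arbitrary potentials. Marginalizing these covers gives a polynomial sample bound for models with hidden units.

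Most work on hidden units seeks efficient algorithms and restricts the model. Examples are ferromagnetic machines of bounded degree (Bresler et al., 2018), machines with bounded weight norms (Goel et al., 2020), and latent trees (Kandiros et al., 2023). Dasgupta (1997) gives sample bounds for Bayesian networks of known structure with hidden nodes. To our knowledge, no lower bound exceeding the order of the parameter count was known for the hidden-unit models in Table 1.

The dimension of the restricted Boltzmann machine is $\min\{nh+n+h,2^n-1\}$ (Cueto et al., 2010; Montúfar and Morton, 2017). In singular learning theory, the asymptotic Bayesian error at a fixed target is at most that of a regular model with equally many parameters (Watanabe, 2009). Our results show that this comparison fails for the minimax risk, where the target may depend on the sample size.

Our upper bounds use the minimum distance estimate (Yatracos, 1985; Devroye and Lugosi, 2001) and the counting of polynomial sign patterns (Warren, 1968; Goldberg and Jerrum, 1995; Bartlett et al., 1998). One of them also uses piecewise polynomial approximation, as in Chan et al. (2014). Fathollah Pour and Ashtiani (2022) compose total variation covers of noisy network layers through the data processing inequality, and the induction in Theorem 7 is a version of their argument.

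Storing permutations in weights and reading them by comparisons is the idea behind the $\Omega(W\log W)$ bound on the VC dimension of threshold networks (Maass, 1994), which builds on constructions of Nechiporuk and Lupanov. It does not apply directly to Boltzmann machines, because a hidden unit with large weights also changes the distribution of its own inputs. Our main construction cancels this effect. We also borrow the use of one hidden unit per support point (Le Roux and Bengio, 2008), large-weight limits (Martens et al., 2013), and the assignment of hidden units to disjoint Hamming balls (Cueto et al., 2010).

## 3 Notations and background

**Notation.** We write $[k]=\{1,\dots,k\}$, $u_+=\max\{u,0\}$ and $\mathrm{sp}(u)=\ln(1+e^u)$. The symbol $\log$ denotes the logarithm to base two. For binary vectors, $|x|$ is the Hamming weight, $\oplus$ is addition modulo two, and $e_i$ is the $i$th unit vector. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

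All sample spaces are finite. The set of distributions on $\mathcal X$ is $\mathcal P(\mathcal X)$, and $d_{TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$. An $\epsilon$-cover of a class $\mathcal F$ is a subset of $\mathcal F$ that has an element within $d_{TV}$-distance $\epsilon$ of each member of $\mathcal F$.

**Definition 1 (Minimax risk).** For $\mathcal F\subseteq\mathcal P(\mathcal X)$, let
$$R_m(\mathcal F)=\inf_{\hat P}\ \sup_{P\in\mathcal F}\ \mathbb E_{S\sim P^m}\,d_{TV}(\hat P(S),P),$$
where the infimum is over all maps $\hat P:\mathcal X^m\to\mathcal P(\mathcal X)$.

**Definition 2 (Boltzmann machines).** A Boltzmann machine on a graph $G=(U,E)$ is a distribution on $\{0,1\}^U$ of the form
$$P_\theta(z)\propto\exp\Big(\sum_{a\in U}\theta_az_a+\sum_{ab\in E}\theta_{ab}z_az_b\Big).$$
It has $W=|U|+|E|$ real parameters. For a set $V\subseteq U$ of visible vertices, $\mathrm{BM}(G,V)$ is the class of marginals on $V$. Two cases have their own names.

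- $\mathrm{RBM}_{n,h}$: the graph is complete bipartite, with $n$ visible vertices on one side and $h$ hidden vertices on the other.
- $\mathrm{DBM}_{n,L}$: there are $L$ layers of $n$ vertices, consecutive layers are completely connected, and only the last layer is visible.

Summing over the hidden units shows that $\mathrm{RBM}_{n,h}$ consists exactly of the distributions
$$P(v)\propto e^{f(v)},\qquad f(v)=\lambda_0(v)+\sum_{j=1}^h\mathrm{sp}(\lambda_j(v)),\tag{3.1}$$
where $\lambda_0,\dots,\lambda_h$ are affine functions. We call $\lambda_j$ the *input* of hidden unit $j$.

**Definition 3 (Belief networks).** A sigmoid belief network has layers $z^1,\dots,z^L\in\{0,1\}^n$. Given the earlier layers, the units of a layer are independent. Each equals one with probability $1/(1+e^{-\lambda})$, where $\lambda$ is its own affine function of the preceding layer, or a constant in the first layer. The class of laws of $z^L$ is $\mathrm{SBN}_{n,L}$. The class $\mathrm{DBN}_{n,L}$ of deep belief networks is defined in the same way, except that $(z^1,z^2)$ is drawn from a Boltzmann machine on the complete bipartite graph.

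The classes $\mathrm{DBM}_{n,L}$, $\mathrm{SBN}_{n,L}$ and $\mathrm{DBN}_{n,L}$ all have $W=(L-1)n^2+Ln$ parameters.

**Remark 4.** The risk of a fixed estimator is continuous in $P$, so a class and its closure have the same minimax risk. In lower bounds we may therefore let weights tend to infinity. Appending coordinates that are always zero does not change the minimax risk either.

## 4 Total variation covers for compositions

Rounding the weights does not directly give a small cover. The weights are unbounded, and small differences between large weights can determine the distribution. We instead count the values of a sufficient statistic, one module at a time.

**Definition 5 (Modules and stacks).** A module from $\mathcal X$ to $\mathcal Y$ with $W\ge1$ parameters is a family of Markov kernels
$$K_\theta(y\mid x)\propto\nu(x,y)\exp\langle\theta,\varphi(x,y)\rangle,\qquad\theta\in\mathbb R^W.$$
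Here $\varphi:\mathcal X\times\mathcal Y\to\{0,1\}^W$ and $\nu\ge0$ are fixed, and $\nu(x,\cdot)$ is not identically zero for any $x$. A *stack* is the class of output laws obtained by applying a sequence of modules to a fixed initial state, followed by a fixed map. Each module has its own parameters.

Every class in Section 3 is a stack. A Boltzmann machine is one module followed by a projection, and each directed layer is one module.

**Theorem 6 (A cover for one module).** *Fix a module with $W$ parameters and a distribution $\mu$ on its inputs. For every $\epsilon\in(0,1]$, the class of joint laws $\mu(x)K_\theta(y\mid x)$ has an $\epsilon$-cover of size at most $(CW/\epsilon)^{2W}$.*

The cover depends on $\mu$. This is enough for composition, because each module can be covered separately for every input law in the preceding cover.

**Theorem 7 (A cover for a stack).** *For every $\epsilon\in(0,1]$, a stack with $W$ parameters in total has an $\epsilon$-cover $\mathcal N$ with*
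$$\log|\mathcal N|\le4W\log(CW/\epsilon).$$

**Corollary 8 (From covers to rates).** *Every stack $\mathcal F$ with $W$ parameters satisfies $R_m(\mathcal F)\le C\sqrt{W\log m/m}$ for all $m\ge2$.*

Section 7 shows that the factor $\log m$ is necessary in general.

**Remark 9.** Suppose one of $M$ candidate distributions is within $\epsilon$ of the target. The $\eta$-differentially private algorithm of Bun et al. (2019) finds a candidate within $4\epsilon$, with probability $9/10$, from $O((\epsilon^{-2}+(\epsilon\eta)^{-1})\log M)$ samples. By Theorem 7, all the models in Table 1 can therefore be learned under pure differential privacy from $O((\epsilon^{-2}+(\epsilon\eta)^{-1})W\log(2W/\epsilon))$ samples.

## 5 Hard families from colorings

Our lower bounds use distributions in which a sample consists of a uniformly random *slot* and a *probe*. Each slot has an unknown color, which slightly biases the probe. Learning the distribution requires recovering a constant fraction of the colors, and each sample says little about them.

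**Lemma 10 (Colorings are hard to learn).** *Let $J\ge2$ and $A\ge2^{10}$ be integers. Let $\chi_1,\dots,\chi_A\in\{\pm1\}^q$ each have coordinate sum zero, and suppose any two differ in at least $q/4$ coordinates. Let $\Omega\subseteq[A]^J$ satisfy $|\Omega|\ge(A/e)^J$. Given $m\ge1$, define*
$$\alpha=\min\Big\{\frac12,\sqrt{\frac{J\ln A}{16m}}\Big\},\qquad Q_\omega(\sigma,k)=\frac{1+\alpha\chi_{\omega(\sigma)}(k)}{Jq}\quad(\sigma\in[J],\ k\in[q]).$$
*Identify $[J]\times[q]$ with a subset of $\mathcal X$. If the closure of $\mathcal F\subseteq\mathcal P(\mathcal X)$ contains $Q_\omega$ for every $\omega\in\Omega$, then $R_m(\mathcal F)\ge\alpha/32$.*

We will take the number of slots proportional to the number of weights in use. The excess over the parameter count is then $\log A$, the number of bits that the model can read from one weight.

## 6 Minimax rates for Boltzmann machines

A Boltzmann machine has a single normalizing constant, so its marginals are rational functions of low degree in the variables $e^{\theta_i}$. Standard tools then give a bound without the factor $\log m$.

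**Theorem 11 (An upper bound for all graphs).** *Let $W\ge2$, and let $\mathcal B_{n,W}$ be the union of all classes $\mathrm{BM}(G,V)$ with $n$ visible vertices and at most $W$ parameters. There is an estimator $\hat P$ with values in $\mathcal B_{n,W}$ such that, for every distribution $P$ on $\{0,1\}^n$,*
$$\mathbb E\,d_{TV}(\hat P,P)\le3\inf_{Q\in\mathcal B_{n,W}}d_{TV}(P,Q)+C\sqrt{\frac{W\log W}{m}}.$$

This estimator is not given the graph. Our main theorem shows that the logarithm is needed even when the graph is known and has a single hidden layer.

**Theorem 12 (The rate of restricted Boltzmann machines).** *Let $n\ge C$, $h\ge C\log n$ and $m\ge1$. Then*
$$R_m(\mathrm{RBM}_{n,h})\ge c\min\Bigg\{1,\sqrt{\frac{\min\{nh\log h,\,2^n\}}{m}}\Bigg\}\tag{6.1}$$
*and*
$$R_m(\mathrm{RBM}_{n,h})\le C\sqrt{\frac{\min\{nh\log(h\min\{n,\log2m\}),\,2^n\}}{m}}.\tag{6.2}$$
*In particular, (6.1) is tight up to an absolute constant whenever $h\ge\min\{n,\log m\}$.*

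In the proof of (6.1), one block of visible units selects a row of weights. This row assigns distinct thresholds to $g$ pairs of hidden units. A second block specifies a number $t$. The pair with threshold $t$ remains random and biases the probe, while all other pairs are frozen on or off.

The frozen pairs could reveal the thresholds in two ways. First, they contribute very large terms to $f$ in (3.1). Since the thresholds form a permutation, these terms sum to a known function of $t$, which we cancel. Second, they act on the probe. Giving the two units of each pair opposite probe weights cancels this action as well. What remains is a family as in Lemma 10, with $g$ colors.

Strong edges can copy the state of a vertex, so the lower bound transfers to other graphs.

**Corollary 13 (Deep and sparse machines).** *The rate*
$$R_m\asymp\min\Big\{1,\sqrt{W\log W/m}\Big\}$$
*holds for all $m\ge1$ for each of the following classes:*

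1. *$\mathrm{DBM}_{n,L}$, whenever $n\ge C$ and $2\le L\le2^{n/30}$;*
2. *for every integer $r\ge C$, a class $\mathrm{BM}(G,V)$ in which $G$ has $2r^2$ vertices and maximum degree three.*

## 7 Minimax rates for belief networks

A directed layer has a separate normalizing constant for each state of its input. Theorem 11 does not apply to such models, and its conclusion is false for them.

**Theorem 14 (The rate of belief networks).** *Let $n\ge C$, $10\le L\le2^{n/30}$ and $m\ge2$. If $\mathcal F$ is $\mathrm{SBN}_{n,L}$ or $\mathrm{DBN}_{n,L}$, then*
$$R_m(\mathcal F)\asymp\min\Bigg\{1,\sqrt{\frac{W\min\{\log m,\,n\}}{m}}\Bigg\}.$$

For the lower bound, the network guesses $k$ additional bits of a weight and checks the guess. If the guess is wrong, it outputs an unbiased probe. This stores $k$ more bits in each weight while reducing the bias by a factor $2^{-k}$. Larger samples can detect smaller biases, so $k$ can grow like $\log m$ until it reaches the order of the width.

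**Limitations and Future Work.** Our estimators are not computationally efficient. The lower bounds use large weights, and we do not know whether they persist at high temperature. Theorem 12 does not cover $h<C\log n$, and its two bounds may differ by more than a constant when $h$ is smaller than every fixed power of both $n$ and $\log m$. We have not optimized the constants or the minimum depth in Theorem 14.

## A Miscellaneous facts

The first four statements are standard.

**Lemma 15 (Data processing).** *For every Markov kernel $K$, we have $d_{TV}(\mu K,\mu'K)\le d_{TV}(\mu,\mu')$, where $\mu K$ is the output law on input law $\mu$.*

The *Yatracos class* of $\mathcal F$ consists of the sets $\{x:P(x)>Q(x)\}$ with $P,Q\in\mathcal F$.

**Theorem 16 (Minimum distance estimate; Devroye and Lugosi, 2001, Chapters 3, 4 and 6).** *Suppose the Yatracos class of $\mathcal F$ has VC dimension at most $d$, where $d\ge1$. There is a deterministic estimator with values in $\mathcal F$ such that, for every distribution $P$,*
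$$\mathbb E\,d_{TV}(\hat P,P)\le3\inf_{Q\in\mathcal F}d_{TV}(P,Q)+C\sqrt{d/m}.$$

**Theorem 17 (Sign patterns; Warren, 1968; Goldberg and Jerrum, 1995).** *If $s\ge k$ and $\Delta\ge1$, then $s$ polynomials of degree at most $\Delta$ in $k$ real variables realize at most $(8e\Delta s/k)^k$ sign vectors in $\{-,0,+\}^s$.*

**Lemma 18 (Fano's inequality).** *Suppose $\mathrm{KL}(Q_i\|Q)\le\kappa$ for all $i\in[M]$, with natural logarithms. If $i$ is uniform on $[M]$, every rule that guesses $i$ from $m$ independent samples of $Q_i$ errs with probability at least $1-(m\kappa+\ln2)/\ln M$.*

**Lemma 19 (Rational families).** *Let $\mathcal F$ be a union of $B$ families, each parameterized by a subset of $\mathbb R^k$. In each family, suppose $P_u(x)=a_x(u)/b_x(u)$, where $a_x,b_x$ are polynomials of degree at most $\Delta$, with $\Delta\ge1$, and $b_x>0$ on the parameter set. Then the Yatracos class of $\mathcal F$ has VC dimension at most $C(k\log(2\Delta)+\log B)$.*

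*Proof.* Fix two of the families. The condition $P_u(x)>P'_{u'}(x)$ is equivalent to $a_x(u)b'_x(u')-a'_x(u')b_x(u)>0$. This polynomial has degree at most $2\Delta$ in $2k$ variables. If $s\ge2k$ points are shattered, Theorem 17 gives
$$2^s\le B^2(8e\Delta s/k)^{2k}.$$
Take logarithms and apply $2\log z\le z/2+4$ with $z=s/k$. ∎

## B Proofs of the results in Section 4

### B.1 Proof of Theorem 6

In the variables $u_i=e^{\theta_i}$, the probability $\mu(x)K_\theta(y\mid x)$ is a ratio of polynomials of degree at most $W$ with positive denominator. By Lemma 19 and Theorem 16, there is an estimator $\hat P$ whose expected error on this class is at most $\epsilon/4$ from
$$N=\lceil CW\log(2W)/\epsilon^2\rceil$$
samples.

Let $P_1,\dots,P_M$ be members of the class with pairwise distances greater than $\epsilon$, and let $\theta^1,\dots,\theta^M$ be their parameters. The events $E_i=\{d_{TV}(\hat P,P_i)\le\epsilon/2\}$ are disjoint. Markov's inequality gives $P_i^N(E_i)\ge1/2$. Hence
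$$\frac M2\le\sum_{x_1,\dots,x_N}\ \prod_{j}\mu(x_j)\sum_{y_1,\dots,y_N}\max_{i\in[M]}\prod_jK_{\theta^i}(y_j\mid x_j).\tag{B.1}$$

The inner sum is a Shtarkov (1987) sum, which we bound by the method of types. Fix $x_1,\dots,x_N$, and put $T=\sum_j\varphi(x_j,y_j)\in\{0,\dots,N\}^W$. Then
$$\prod_jK_{\theta^i}(y_j\mid x_j)=\frac{e^{\langle\theta^i,T\rangle}}{Z_i}\prod_j\nu(x_j,y_j),$$
where $Z_i$ does not depend on $y_1,\dots,y_N$. So one index $i$ attains the maximum for all sequences with a given value of $T$. These sequences contribute the probability of an event under the $i$th kernel, which is at most one.

The inner sum in (B.1) is therefore at most $(N+1)^W$, and
$$M\le2(N+1)^W\le(CW/\epsilon)^{2W}.$$
A maximal set with pairwise distances greater than $\epsilon$ is an $\epsilon$-cover. ∎

### B.2 Proof of Theorem 7

Let the modules have $W_1,\dots,W_L$ parameters, so $L\le W$. Let $\mathcal F_\ell$ be the class of laws after $\ell$ modules. We construct an $(\ell\epsilon/L)$-cover $\mathcal N_\ell$ of $\mathcal F_\ell$ by induction, starting from the singleton $\mathcal N_0=\mathcal F_0$.

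Let $K_\theta$ denote the $\ell$th module. For each $\hat\mu\in\mathcal N_{\ell-1}$, Theorem 6 and Lemma 15 give an $(\epsilon/L)$-cover of $\{\hat\mu K_\theta\}_\theta$ of size at most $(CW_\ell L/\epsilon)^{2W_\ell}$. Let $\mathcal N_\ell$ be the union of these covers.

Given $\mu K_\theta\in\mathcal F_\ell$, choose $\hat\mu\in\mathcal N_{\ell-1}$ nearest to $\mu$. Then choose $\hat\mu K_{\hat\theta}$ nearest to $\hat\mu K_\theta$ in the cover for $\hat\mu$. By the triangle inequality and Lemma 15,
$$d_{TV}(\mu K_\theta,\hat\mu K_{\hat\theta})\le d_{TV}(\mu,\hat\mu)+d_{TV}(\hat\mu K_\theta,\hat\mu K_{\hat\theta})\le\ell\epsilon/L.$$
The final fixed map does not increase distances, and
$$\log|\mathcal N_L|\le\sum_\ell2W_\ell\log(CW_\ell L/\epsilon)\le4W\log(CW/\epsilon).\qquad∎$$

### B.3 Proof of Corollary 8

The claim is trivial if $m<W$. Otherwise, let $\mathcal N$ be the cover from Theorem 7 with $\epsilon=1/m$. Its Yatracos class has at most $|\mathcal N|^2$ sets, so its VC dimension is at most $2\log|\mathcal N|\le CW\log m$. Apply Theorem 16 to $\mathcal N$. ∎

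## C Proof of the lemma in Section 5

At most $2^JA^{J/2}$ colorings differ from a given coloring in fewer than $J/2$ slots. Greedy selection therefore gives a set $\Omega'\subseteq\Omega$ whose members pairwise differ in at least $J/2$ slots, with
$$M:=|\Omega'|\ge\Big(\frac{\sqrt A}{2e}\Big)^J\ge A^{J/4}.$$
The last step uses $A^{1/4}\ge2^{5/2}>2e$. For distinct $\omega,\omega'\in\Omega'$,
$$d_{TV}(Q_\omega,Q_{\omega'})\ge\frac12\cdot\frac J2\cdot\frac q4\cdot\frac{2\alpha}{Jq}=\frac\alpha8.$$

Let $Q$ be uniform on $[J]\times[q]$. The KL divergence is at most the chi-squared divergence, so $\mathrm{KL}(Q_\omega\|Q)\le\alpha^2$. We also have $m\alpha^2\le\frac14\ln M$, and $\ln2\le\frac14\ln M$ because $M\ge2^5$. By Lemma 18, every rule for identifying a uniform $\omega\in\Omega'$ errs with probability at least $1/2$.

Given an estimator $\hat P$, consider the rule that returns a coloring in $\Omega'$ whose distribution is nearest to $\hat P$. It errs only if $d_{TV}(\hat P,Q_\omega)\ge\alpha/16$. The average risk of $\hat P$ is thus at least $\alpha/32$. Remark 4 completes the proof. ∎

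## D Proofs of the results in Section 6

### D.1 Proof of Theorem 11

Label the vertices so that the first $n$ are visible. There are at most $W\cdot(W^2)^W$ graphs with at most $W$ vertices and at most $W$ edges. For each graph, a marginal probability is a ratio of two multilinear polynomials in the variables $e^{\theta_i}$, and the denominator is the partition function. Lemma 19 with $k=\Delta=W$ and $B=W^{2W+1}$ bounds the VC dimension by $CW\log W$. Apply Theorem 16. ∎

### D.2 Proof of the upper bound in Theorem 12

Here $W\le3nh$. Theorem 11 gives the bound $C\sqrt{nh\log(nh)/m}$, and Theorem 16 with $d=2^n$ gives $C\sqrt{2^n/m}$. It remains to prove the bound $C\sqrt{nh\log(h\log2m)/m}$.

**Lemma 20 (Approximating the softplus).** *For every integer $T\ge1$, there is a piecewise polynomial $\psi$ with at most $3T$ breakpoints and degree at most $T$ such that $\sup_u|\psi(u)-\mathrm{sp}(u)|\le2^{-T}$.*

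*Proof.* For $|u|>T$, use $\psi(u)=u_+$, whose error is at most $e^{-|u|}$. Divide $[-T,T]$ into unit intervals. The function $\mathrm{sp}$ extends analytically to the strip $|\mathrm{Im}\,z|<\pi/2$, where $|\mathrm{sp}'(z)|=1/|1+e^{-z}|\le1$. Cauchy's estimate on a unit disc shows that its nonconstant Taylor coefficients at any real point have modulus at most one. On each interval, use the Taylor polynomial of degree $T$ at the midpoint. Its error is at most $\sum_{j>T}2^{-j}=2^{-T}$. ∎

Take $T=\lceil\log(2hm)\rceil$. Replace $\mathrm{sp}$ by $\psi$ in (3.1) to obtain $\tilde f_\theta$, and let $\tilde P_\theta\propto e^{\tilde f_\theta}$. Since $|\tilde f_\theta-f_\theta|\le1/(2m)$, we have $\tilde P_\theta\ge e^{-1/m}P_\theta$ pointwise. Thus $d_{TV}(\tilde P_\theta,P_\theta)\le1/m$.

Every Yatracos set of $\{\tilde P_\theta\}$ has the form $\{v:\tilde f_\theta(v)-\tilde f_{\theta'}(v)>\tau\}$. Treat $(\theta,\theta',\tau)$ as $k=2W+1$ free variables, and suppose that $s\ge k$ points are shattered.

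The pieces of $\psi$ used at these points are determined by the signs of at most $6hTs$ affine functions of the variables. Once these signs are fixed, membership of the points is determined by $s$ polynomials of degree at most $T$. Two applications of Theorem 17 give
$$2^s\le(48ehTs/k)^k\,(8eTs/k)^k.$$
Hence $s\le Ck\log(2hT)\le Cnh\log(h\log2m)$. Applying Theorem 16 to $\{\tilde P_\theta\}$ proves (6.2). ∎

### D.3 Restricting the support

Call a nonempty set $S$ of binary vectors *$r$-selectable* if it is the set of maximizers of a function
$$\Phi(v)=\lambda_0(v)+\sum_{j=1}^r(\lambda_j(v))_+,$$
where the $\lambda_j$ are affine and none of $\lambda_1,\dots,\lambda_r$ vanishes at any point of $S$.

**Lemma 21 (Selection).**

1. *If $P\in\mathrm{RBM}_{n,h}$ and $S\subseteq\{0,1\}^n$ is $r$-selectable, then $P(\cdot\mid S)$ is in the closure of $\mathrm{RBM}_{n,h+r}$.*
2. *The product of an $r$-selectable set and an $r'$-selectable set is $(r+r')$-selectable. A whole cube and the singleton $\{0\}$ are $0$-selectable.*
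3. *Every nonempty set $S$ is $|S|$-selectable.*
4. *For $q\ge2$, the set $\{e_1,\dots,e_q\}\subseteq\{0,1\}^q$ is $\lceil\log q\rceil$-selectable.*

*Proof.* (1) Add $M\lambda_0+\sum_j\mathrm{sp}(M\lambda_j)$ to the function $f$ in (3.1). The added term differs from $M\Phi$ by at most $r\ln2$ everywhere. On $S$, the difference tends to zero as $M\to\infty$. The resulting distributions therefore converge to $P(\cdot\mid S)$.

(2) For a product, add the two functions. For the other two sets, use $\Phi=0$ and $\Phi(v)=-|v|$.

(3) Use $\Phi(v)=\sum_{z\in S}(1-2|v\oplus z|)_+$, which is the indicator of $S$. Each $1-2|v\oplus z|$ is affine in $v$ on the cube and takes odd values.

(4) Put $r=\lceil\log q\rceil$, and choose distinct $\xi_1,\dots,\xi_q\in\{\pm1\}^r$. Define
$$\Phi(x)=\Big\|\sum_ix_i\xi_i\Big\|_1-(r-1)|x|.$$
This has the required form because $|u|=(2u)_+-u$, and no coordinate of the sum vanishes at a unit vector $x$. Clearly $\Phi(0)=0$ and $\Phi(e_i)=1$.

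Suppose $|x|=k\ge2$. The norm equals $\sum_ix_i\langle\xi_i,\xi\rangle$ for some $\xi\in\{\pm1\}^r$. At most one $\xi_i$ equals $\xi$, and all others have inner product at most $r-2$ with it. Thus
$$\Phi(x)\le r+(k-1)(r-2)-(r-1)k=2-k\le0.\qquad∎$$

### D.4 Proof of the lower bound in Theorem 12

**Step 1: Parameters and codes.** Set
$$\ell=\min\{\lfloor\log(h/6)\rfloor,\lfloor n/100\rfloor\},\qquad g=2^\ell.$$
Let $q$ be the largest even integer with $2q+\ell\le n$, and set
$$s=\min\Big\{\Big\lfloor\sqrt{h/(6g)}\Big\rfloor,\ \Big\lfloor\frac{2^q}{2q}\Big\rfloor\Big\}.$$
For a sufficiently large constant in the hypotheses, we have
$$g\ge2^{10},\qquad n/3\le q\le n/2,\qquad2q+\ell\ge n-3,\qquad s\ge1.$$
If $s\ge2$, then $h/6\ge4g$. In that case $\ell=\lfloor n/100\rfloor$, and so $g\ge q$.

We need two codes. By Hoeffding's inequality, a Hamming ball of radius $q/8$ contains at most an $e^{-q/16}$ fraction of $\{\pm1\}^{q/2}$. Greedy selection gives at least $e^{q/16}\ge g$ vectors at pairwise distance at least $q/8$. Replacing each vector $u$ by $(u,-u)$ gives $\chi_1,\dots,\chi_g\in\{\pm1\}^q$ as required by Lemma 10.

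For the second code, take a binary matrix with $\lceil\log(q+1)\rceil$ rows and $q$ distinct nonzero columns. Its kernel has minimum distance at least three and size at least $2^q/(2q)$. Choose a set $\mathcal C$ of $s$ vectors in this kernel, including $0$, and call them *centers*. Let
$$\Lambda=\{a\oplus e_i:a\in\mathcal C,\ i\in[q]\}.$$
Each point of $\Lambda$ has distance one from exactly one center and distance at least two from all others.

**Step 2: The support and the colorings.** Split the visible vector as $v=(x,y,t,z)$, where $x,y\in\{0,1\}^q$, $t\in\{0,1\}^\ell$, and $z$ contains any remaining coordinates. We identify $t$ with the integer in $\{0,\dots,g-1\}$ that it represents, which is a linear function of its bits. Define
$$S=\Lambda\times\Lambda\times\{0,1\}^\ell\times\{0\}.$$
Every point of $S$ has a unique representation
$$v=(a\oplus e_i,\ b\oplus e_k,\ t,\ 0),\qquad a,b\in\mathcal C,\quad i,k\in[q].\tag{D.1}$$
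Call $\rho=(a,b,i)$ its *row*, $(\rho,t)$ its slot, and $k$ its probe. There are $J=s^2qg$ slots, and (D.1) identifies $S$ with $[J]\times[q]$.

For each row $\rho$, choose a bijection $\tau_\rho:[g]\to\{0,\dots,g-1\}$, and color slot $(\rho,t)$ by $\omega(\rho,t)=\tau_\rho^{-1}(t)$. Let $\Omega$ be the set of colorings obtained in this way. Then
$$|\Omega|=(g!)^{s^2q}\ge(g/e)^J.$$
Take $\alpha$ from Lemma 10 with $A=g$. We show that every $Q_\omega$ with $\omega\in\Omega$ is in the closure of $\mathrm{RBM}_{n,h}$.

**Step 3: The hidden units.** Choose $\delta>0$ such that
$$\frac{2+2\cosh\delta}{4}=\frac{1+\alpha}{1-\alpha}.\tag{D.2}$$
Let $\beta,\Gamma>0$. For $a,b\in\mathcal C$ and $j\in[g]$, define the affine functions
$$u_{a,b,j}(v)=\beta\Big(\sum_{i=1}^q\tau_{(a,b,i)}(j)\,(x\oplus a)_i-t\Big)-\Gamma\big(|x\oplus a|+|y\oplus b|-2\big),$$
$$p_{b,j}(v)=\delta\sum_{k:\ \chi_j(k)=1}(y\oplus b)_k.$$
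For each triple $(a,b,j)$, introduce a pair of hidden units with inputs $u_{a,b,j}+p_{b,j}$ and $u_{a,b,j}-p_{b,j}$.

Next, put
$$\kappa(t)=2\sum_{r=0}^{g-1}(r-t)_+=(g-1-t)(g-t)<g^2.$$
For each $t_0\in\{0,1\}^\ell$, introduce a *compensating* hidden unit with input
$$\beta(g^2-\kappa(t_0))-\Gamma|t\oplus t_0|.$$
Let $f$ be the function (3.1) defined by all these units, with $\lambda_0=0$. So far we have used $2s^2g+g\le3s^2g\le h/2$ units.

By Lemma 21, the set $S$ is $r$-selectable for some $r\le h/2$. Indeed, if $s=1$, then $\Lambda$ is the set of unit vectors, and we can take $r=2\lceil\log q\rceil\le2\log n$. If $s\ge2$, we can take $r=2sq\le2s^2g\le h/3$.

Unused hidden units can be given zero weights. Hence, for all $\beta$ and $\Gamma$, the distribution proportional to $e^f$ on $S$ is in the closure of $\mathrm{RBM}_{n,h}$.

**Step 4: The limit.** Fix $v$ as in (D.1), and let $\Gamma\to\infty$. If $(a',b')\ne(a,b)$, then $|x\oplus a'|+|y\oplus b'|\ge3$, so the contribution of every pair indexed by $(a',b')$ tends to zero. The same is true of the compensating units with $t_0\ne t$. The remaining inputs do not depend on $\Gamma$. The limit of $f(v)$ is
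$$\mathrm{sp}\big(\beta(g^2-\kappa(t))\big)+\sum_{j=1}^g\Big[\mathrm{sp}\big(\beta(\tau_\rho(j)-t)+p_j\big)+\mathrm{sp}\big(\beta(\tau_\rho(j)-t)-p_j\big)\Big],\tag{D.3}$$
where $p_j=\delta$ if $\chi_j(k)=1$ and $p_j=0$ otherwise.

Now let $\beta\to\infty$. If $\tau_\rho(j)\ne t$, the $j$th bracket equals $2\beta(\tau_\rho(j)-t)_++o(1)$. In particular, the terms $\pm p_j$ cancel when both units are on. For the single index $j=\omega(\rho,t)$, the bracket equals $\ln(2+2\cosh p_j)$.

Since $\tau_\rho$ is a bijection, $\sum_j2(\tau_\rho(j)-t)_+=\kappa(t)$. The first term of (D.3) equals $\beta(g^2-\kappa(t))+o(1)$. Therefore (D.3) equals
$$\beta g^2+\ln\big(2+2\cosh p_{\omega(\rho,t)}\big)+o(1).$$
The term $\beta g^2$ disappears on normalization. By (D.2), the limiting distribution on $S$ is proportional to $1+\alpha\chi_{\omega(\rho,t)}(k)$, so it is $Q_\omega$. Both limits stay in the closure of $\mathrm{RBM}_{n,h}$.

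**Step 5: Counting.** Lemma 10 gives $R_m(\mathrm{RBM}_{n,h})\ge c\min\{1,\sqrt{J\ell/m}\}$, where $J\ell=s^2qg\ell$. There are two cases.

If $s=\lfloor\sqrt{h/(6g)}\rfloor$, then $s^2g\ge h/24$. Since $\ell\ge c\min\{\log h,n\}$,
$$J\ell\ge cnh\min\{\log h,n\}\ge c\min\{nh\log h,2^n\}.$$

Otherwise $s=\lfloor2^q/(2q)\rfloor\ge2^q/(4q)\ge2$. Then $\ell=\lfloor n/100\rfloor$, and
$$J\ell\ge\frac{2^{2q+\ell}\,\ell}{16q}\ge c\,2^n.$$
This proves (6.1). ∎

### D.5 Proof of Corollary 13

**Lemma 22 (Copying vertices).** *Suppose the vertices $a$ of $G$ are assigned disjoint connected vertex sets $T_a$ in $G'$, with an edge between $T_a$ and $T_b$ whenever $ab$ is an edge of $G$. Suppose also that $T_a$ contains exactly one vertex of $V'$ if $a\in V$, and none otherwise. Then $R_m(\mathrm{BM}(G',V'))\ge R_m(\mathrm{BM}(G,V))$.*

*Proof.* Given a machine on $G$, put the bias $\theta_a$ on one vertex of $T_a$ and the weight $\theta_{ab}$ on one edge between $T_a$ and $T_b$. For every edge $uw$ inside a set $T_a$, add
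$$-M(z_u-z_w)^2=-M(z_u+z_w-2z_uz_w)$$
to the exponent. Give bias $-M$ to each vertex outside these sets. As $M\to\infty$, the states become constant on each $T_a$ and zero elsewhere, and the common values follow the original machine. Apply Remark 4. ∎

Both upper bounds in the corollary follow from Theorem 11.

For the lower bound in (1), let $r=\lfloor n/2\rfloor$ and $h=r(L-1)$. Assign to visible vertex $i$ of $\mathrm{RBM}_{r,h}$ the path formed by unit $i$ of every layer. Assign to its hidden vertices the individual units $r+1,\dots,2r$ of the $L-1$ hidden layers. Each of these units is adjacent to each path, so Lemma 22 applies. Moreover, $rh\log h\asymp W\log W$, and $rh\log h\le2^r$ for large $n$ because $L\le2^{n/30}$. The claim follows from (6.1).

For (2), replace each vertex of the complete bipartite graph $K_{r,r}$ by a path on $r$ vertices. Join vertex $j$ of the $i$th left path to vertex $i$ of the $j$th right path. Make one vertex of each left path visible. This graph has $2r^2$ vertices, maximum degree three, and $W\le5r^2$. Lemma 22 and (6.1), applied to $\mathrm{RBM}_{r,r}$, give the claim. ∎

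## E Proof of the theorem in Section 7

### E.1 The upper bound

Corollary 8 gives $C\sqrt{W\log m/m}$, so it suffices to prove the bound $C\sqrt{Wn/m}$.

Use the variables $e^{\theta_i}$. Given the preceding layer, the two probabilities of a directed unit are $1/(1+M)$ and $M/(1+M)$, where $M$ is a monomial of degree at most $n+1$. Multiply the factors $1+M$ over all directed units and all states of their preceding layers. For a deep belief network, also multiply by the partition function of the first two layers.

This product is a positive common denominator for all joint probabilities. It and the resulting numerators have degree at most $nL2^n(n+1)+W\le2^{Cn}$. Summing over hidden states does not increase the degree. Lemma 19 bounds the VC dimension by $CWn$, and Theorem 16 completes the proof. ∎

### E.2 The lower bound

Setting the weights between the first two layers to zero shows that both classes contain $\mathrm{SBN}_{n,L-1}$. By repeating this step, both contain $\mathrm{SBN}_{n,L'}$ for every $L'\le L-1$.

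In the closure of $\mathrm{SBN}_{n,L'}$, the first layer can have any product distribution. Each later unit can compute any linear threshold function of the preceding layer: represent the function by an affine form that never vanishes on the cube, and scale that form to infinity. It therefore suffices to sample the distributions of Lemma 10 with a layered threshold circuit whose first layer consists of independent random bits.

**Parameters.** Let $p$ be the largest power of two not exceeding $n/8$, and let $T$ be the largest power of two not exceeding $L-9$. Put
$$g=pT=2^\ell,\qquad J=pg,\qquad k=\min\Big\{\Big\lfloor\frac n{20}\Big\rfloor,\ \Big\lfloor\frac12\Big(\log\frac m{Jn}\Big)_+\Big\rfloor\Big\},\qquad A=2^{\ell+k}.$$
Since $p\ge n/16$ and $T\ge L/20$, we have $J\ge cW$. For large $n$ we also have $10\le\ell\le n/20$ and $J\ge n$.

Take $\alpha$ from Lemma 10. We claim that $\alpha\le2^{-k}$. This is clear if $k=0$. If $k\ge1$, then $\ln A\le n$ gives $\alpha^2\le Jn/m\le4^{-k}$.

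**The colorings.** Colors are strings $w\in\{0,1\}^{\ell+k}$, and probes are pairs $(r,b)\in\{0,1\}^{\ell+k}\times\{0,1\}$. Define
$$\chi_w(r,b)=(-1)^{b+\langle r,w\rangle}.$$
Each of these vectors has sum zero, and any two differ on half of the probes.

The slots are the pairs $(i,t)$ with $0\le i<p$ and $0\le t<g$. For each $i$, choose a permutation $\tau_i$ of $\{0,\dots,g-1\}$ and offsets $o_{ij}\in\{0,\dots,2^k-1\}$ for $0\le j<g$. The color $\omega(i,t)$ is the binary encoding of $(j,o_{ij})$, where $j=\tau_i^{-1}(t)$. Different choices give different colorings, so
$$|\Omega|=(g!\,2^{kg})^p\ge(A/e)^J.$$
The circuit stores the numbers $w_{ij}=2^k\tau_i(j)+o_{ij}$ as weights. For fixed $i$, these numbers are distinct.

**The circuit.** Values needed later are copied from layer to layer, and unused units are set to zero.

- Layer $1$ contains independent uniform binary encodings of $i$, $t$, a guess $o\in\{0,\dots,2^k-1\}$, and $r$. It also contains a fair bit $\xi$ and a bit $\zeta$ of mean $2^k\alpha$.

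- Layer $2$ computes the indicators $x_{i'}=\mathbf 1\{i=i'\}$ for $0\le i'<p$.

- Each of layers $3,\dots,T+2$ handles $p$ new values of $j$. For each of them it computes
$$U_j=\mathbf 1\Big\{\sum_{i'}w_{i'j}x_{i'}\ge2^kt+o\Big\},\qquad V_j=\mathbf 1\Big\{\sum_{i'}w_{i'j}x_{i'}\ge2^kt+o+1\Big\}.$$
The difference $U_j-V_j$ indicates the event $w_{ij}=2^kt+o$, which we call a *match*. At most one $j$ matches.

- A register of $\ell+1$ bits, initially zero, records whether a match has occurred and, if so, its index $j$. In the layer after each batch of comparisons, a register bit becomes its old value plus the sum of $U_j-V_j$ over those $j$ in the batch that would set this bit. This linear expression is always zero or one, so a threshold unit computes it. The register is complete in layer $T+3$.

- Layer $T+4$ computes the coordinatewise products of $r$ with the encoding of $(j,o)$, using the index in the register. It also computes a flag $F$, equal to one exactly when there was a match and $\zeta=1$.

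- Layer $T+5$ computes, for $1\le u\le\ell+k$, the indicator $N_u$ that at least $u$ of these products equal one. Layer $T+6$ computes their parity $\pi=\sum_u(-1)^{u+1}N_u$.

- Layer $T+7$ computes $F\wedge\pi$ and $\neg F\wedge\xi$. Layer $T+8$ computes their disjunction $b$ and outputs $(i,t,r,b)$, padded with zeros.

The circuit has $T+8\le L-1$ layers. For large $n$, its width is at most $\log p+3p+4\ell+3k+4\le n$.

**The output law.** Condition on $(i,t,r)$. A match occurs exactly when $o=o_{ij}$ for $j=\tau_i^{-1}(t)$, which has probability $2^{-k}$. Hence $F=1$ with probability $\alpha$, and in that case $b=\langle r,\omega(i,t)\rangle\bmod2$. Otherwise $b$ is a fair bit. Thus
$$\Pr(r,b\mid i,t)=\frac{1+\alpha\chi_{\omega(i,t)}(r,b)}{2^{\ell+k+1}},$$
and the output has law $Q_\omega$. Lemma 10 gives
$$R_m(\mathcal F)\ge c\min\Big\{1,\sqrt{W(\ell+k)/m}\Big\}.$$

It remains to bound $\ell+k$. Since $n\le J\le g^2$, we have $\log(Jn)\le4\ell$. By the definition of $k$, either $k=\lfloor n/20\rfloor$ or
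$$\log m\le\log(Jn)+2k+2\le4\ell+2k+2.$$
In both cases $\ell+k\ge c\min\{\log m,n\}$, which proves the lower bound. ∎
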